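\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sinc}{\operatorname{sinc}}

\title{Minimax Optimal Cross Validation In Compressed Sensing With Non-Gaussian Matrices And Impulse Noise Of Any Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross validation (CV) selects one of several compressed sensing reconstructions using held-out measurements. For Gaussian sensing matrices, the $\ell_1$ CV error is known to track the recovery error under mixed Gaussian and impulse noise. We show that this fails for other matrices, and that changing the loss does not repair it. With Bernoulli matrices, every fixed loss can misorder recovery errors whose ratio is nearly $\sqrt2$. We then determine what the best possible procedure can achieve. We give a CV rule that selects, among $M$ reconstructions, one with the smallest recovery error up to a relative accuracy $\gamma$, with probability $1-\delta$. The impulses may have arbitrary values and may hit any fixed fraction $b<1$ of the measurements. The rule is not told the impulse rate, the noise level or the size of the errors. For all sub-Gaussian matrices it needs $O(\gamma^{-2}\log(1/\gamma)\log(M/\delta))$ measurements, and we prove a matching minimax lower bound. Any loss, however it is tuned, needs order $\gamma^{-4}$ in the worst case. We also obtain matching bounds for general tail classes, from bounded to finite variance. The last case reduces the sample complexity of noisy location estimation from exponential in the inverse accuracy to the optimal fourth power. The main tool is a Bernstein inequality weighted by the characteristic function of an arbitrary distribution with an atom.
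\end{abstract}

\textbf{Key:} Compressed sensing, Cross validation, Impulse noise, Sub-Gaussian matrices, Minimax rates

\section{Introduction}
\label{sec:intro}
In compressed sensing (CS), a signal $\bs x\in\mathbb R^N$ is recovered from far fewer than $N$ noisy linear measurements. A recovery algorithm such as \textsc{Lasso} returns a different estimate for each value of its parameters. The user is thus left with candidates $\hat{\bs x}^1,\dots,\hat{\bs x}^M$ and would like the one whose recovery error $\eps_j:=\|\bs x-\hat{\bs x}^j\|_2$ is smallest. These errors cannot be observed.

Cross validation (CV) compares the candidates on measurements that were withheld from the reconstruction \cite{Boufounos}. The $\ell_2$ CV error was analysed in \cite{Ward} without noise and in \cite{Zhang} with Gaussian noise. A single large impulse can overturn it. Gurjarpadhye, Bhatnagar and Rajwade \cite{GBR} therefore proposed the $\ell_1$ CV error. Using a normal approximation, they argued that it orders two candidates correctly under mixed Gaussian and impulse noise. Their sensing matrix is Gaussian, and they suggest that the analysis carries over to sub-Gaussian matrices. However, the argument needs the law of a residual to depend on $\bs x-\hat{\bs x}^j$ only through its length. Bernoulli and Hadamard matrices do not have this property.

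Existing work on robust regression does not fill the gap. The hold-out inequalities of \cite{Maillard} allow general designs, but they compare Huber risks instead of recovery errors. Methods for oblivious outliers \cite{Bhatia,dOrsi} estimate the whole unknown vector, which a small validation set does not allow. The recent bounds of \cite{Tajdini} need a noise moment of order above one. The closest result is that of Diakonikolas, Karmalkar, Park and Tzamos \cite{DKPT}. They estimate the difference between the means of two finite-variance distributions, both observed through the same unknown impulse noise. Their sample size is exponential in the inverse accuracy.

In this paper, we determine the minimax accuracy of CV under impulse noise. Suppose that there are $m$ validation measurements and that the failure probability is $\delta$. Put $\Delta=\sqrt{\log(M/\delta)/m}$. For every impulse rate $b\in(0,1)$, the best achievable relative accuracy is
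\[
\Delta\,\Lambda(\Delta)
\]
up to constant factors, where $\Lambda(\Delta)$ is the level that a normalized measurement of an error vector can exceed with probability $\Delta$. The constants do not depend on $N$ or on the values of the impulses. We also show that minimizing a loss of the residuals is polynomially worse for bounded and sub-Gaussian measurements, and we obtain the optimal dependence on the accuracy in the problem of \cite{DKPT}. To our knowledge these results are new.

Several ideas are borrowed. Our rule cancels the unknown noise by the cross relation used in blind channel identification \cite{XLTK}; a related cancellation of characteristic functions goes back to \cite{Kotlarski}. It selects through pairwise comparisons, as in \cite{Birge}, and a final optional step is modelled on the star estimator \cite{Audibert}. The proof of our main inequality combines an argument of Logvinenko--Sereda type \cite{Kovrijkine} with multipliers in the spirit of \cite{BM}.

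\section{Problem Formulation and Motivation}
\label{sec:problem}
The candidates are computed from measurements independent of the validation set, so we treat them as fixed distinct vectors, with $M\ge2$. We put $\eps_*=\min_j\eps_j$. The validation measurements are
\begin{equation}
y_i=\langle \bs a_i,\bs x\rangle+n_i+\zeta_i,\qquad i=1,\dots,m. \label{eq:model}
\end{equation}
The rows $\bs a_i$ are iid with $E\bs a=0$ and $E\bs a\bs a^T=\bs I$. The dense noise terms $n_i$ are iid, for example Gaussian. The impulses $\zeta_i$ are independent and satisfy
\begin{equation}
\frac1m\sum_{i=1}^m\Pr(\zeta_i\ne0)\le b<1,\qquad \alpha:=1-b. \label{eq:impulse}
\end{equation}
The three sequences are independent of each other. The impulses need not be identically distributed, symmetric or integrable. In particular, they may form any fixed vector with at most $bm$ non-zero entries. The noise model of \cite{GBR} is a special case. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

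To see the difficulty, let the rows have iid $\pm1$ entries, let $n_i=0$, and let the impulses be $\pm\mu_g$ with probability $b/2$ each, where $\mu_g\ge2$. Take two candidates with error vectors $\bs e_1$ and $0.9(\bs e_1+\bs e_2)$. The second error is $27\%$ larger. Yet the mean absolute residuals are $b\mu_g+(1-b)$ and $b\mu_g+0.9(1-b)$. So $\ell_1$ CV picks the worse candidate with probability tending to one.

We describe the tails of the measurements by a convex function $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$, $\psi(1)\le1$ and $\psi(t)\ge t^2$ for $t>1$. For $0<\Delta<1$ let
\[
\Lambda(\Delta):=\inf\{t:\psi(t)\ge1/\Delta\},\qquad\text{so that}\quad 1\le\Lambda(\Delta)\le\Delta^{-1/2}.
\]
Table \ref{tab:rates} lists the main examples. We call a pair $(U,W)$ of real random variables \emph{$\tau$-admissible} if
\[
EU=0,\qquad E|U|\le1,\qquad E\big[(1+|U|)\,\psi(|W|/\tau)\big]\le2 .
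\]
A scale equal to zero will always mean that the corresponding variable vanishes. For $j\ne k$ put
\[
d_{jk}=\|\hat{\bs x}^k-\hat{\bs x}^j\|_2,\qquad \bs u_{jk}=(\hat{\bs x}^k-\hat{\bs x}^j)/d_{jk}.
\]

\textbf{Assumption 1:} There are $K\ge1$ and $\sigma\ge0$ such that $E\psi(|n|/\sigma)\le1$ and the following holds for all $j\ne k$. The pair $U=\langle\bs a,\bs u_{jk}\rangle$, $W=\langle\bs a,\bs x-\hat{\bs x}^j\rangle$ is $K\eps_j$-admissible, and $Ee^{|U|/K}\le2$.

By the Cauchy--Schwarz inequality, every sub-Gaussian matrix satisfies this for all signals and candidates, with the second $\psi$ of Table \ref{tab:rates} and with $K$ a multiple of its sub-Gaussian constant. For Gaussian dense noise, $\sigma$ is then a multiple of the standard deviation. Log-concave rows satisfy the assumption with the third $\psi$.

Another example is a \emph{subsampled orthogonal matrix}, such as a Hadamard or cosine transform. Here $\bs a$ is a uniformly chosen row multiplied by $\sqrt N$ and by a random sign. If the transforms of the known vectors $\bs u_{jk}$ have bounded peak-to-average ratio, the assumption holds with $\psi(t)=t^2$ for every signal. If the transforms of the error vectors have this property too, and the dense noise is bounded, it holds with the first $\psi$.

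\begin{table}[h]
\centering
\caption{Optimal number of validation measurements for relative accuracy $\gamma$ (Theorems 1 and 2), for fixed $b\in(0,1)$ and fixed, sufficiently large $K$.}
\label{tab:rates}
\begin{tabular}{llll}
\hline
Tails & $\psi(t)$ & Order of $\Lambda(\Delta)$ & Order of $m/\log(M/\delta)$\\
\hline
Bounded & $0$ for $t\le1$, $\infty$ for $t>1$ & $1$ & $\gamma^{-2}$\\
Sub-Gaussian & $(e^{t^2}-1)/(e-1)$ & $\sqrt{\log(e/\Delta)}$ & $\gamma^{-2}\log(1/\gamma)$\\
Sub-exponential & $(e^{2t}-1)/(e^2-1)$ & $\log(e/\Delta)$ & $\gamma^{-2}\log^2(1/\gamma)$\\
$q\ge2$ moments & $t^q$ & $\Delta^{-1/q}$ & $\gamma^{-2q/(q-1)}$\\
\hline
\end{tabular}
\end{table}

We now describe the rule. With $U,W$ as in Assumption 1, let $\theta_{jk}:=E[UW]=\langle\bs u_{jk},\bs x-\hat{\bs x}^j\rangle$. Expanding $\eps_k^2$ gives
\begin{equation}
D_{jk}:=\theta_{jk}-\frac{d_{jk}}2=\frac{\eps_j^2-\eps_k^2}{2d_{jk}}. \label{eq:D}
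\end{equation}
So it suffices to estimate the covariance $E[UW]$. We observe $U_i=\langle\bs a_i,\bs u_{jk}\rangle$ and the residuals $R_i=y_i-\langle\bs a_i,\hat{\bs x}^j\rangle=W_i+n_i+\zeta_i$. Form
\[
\hat f(\omega)=\frac1m\sum_{i=1}^m e^{\ii\omega R_i},\qquad \hat g(\omega)=\frac1m\sum_{i=1}^m U_ie^{\ii\omega R_i}.
\]
The noise multiplies $E\hat f$ and $E\hat g$ by the same unknown factor. This factor may vanish, so we cancel it by cross multiplication. We measure the size of a function of $\omega$ by
\[
\|F\|_t^2:=\frac1\pi\int_{\mathbb R}|F(\omega)|^2\frac{t\,d\omega}{1+t^2\omega^2},\qquad \|F\|_*:=\sup_{t>0}\|F\|_t .
\]
Given $\Delta$, we say that a trial pair $(U',W')$, with any joint law, \emph{passes} if
\begin{equation}
\big\|\hat g(\omega)\,E[e^{\ii\omega W'}]-\hat f(\omega)\,E[U'e^{\ii\omega W'}]\big\|_*\le C_0K\Delta. \label{eq:pass}
\end{equation}
The absolute constant $C_0$ is fixed in the proof of Lemma 3. For each $\tau$, the laws that are $\tau$-admissible and pass form a convex set. Let $\hat\tau$ be the infimum of those $\tau>0$ for which this set is non-empty. If $0<\hat\tau<\infty$, take any $2\hat\tau$-admissible pair that passes and set
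\begin{equation}
\hat\theta:=E[U'W']. \label{eq:theta}
\end{equation}
Otherwise set $\hat\theta=0$. Doing this for all $j\ne k$ gives estimates $\hat\theta_{jk}$ and $\hat D_{jk}=\hat\theta_{jk}-d_{jk}/2$. The \emph{cross-relation CV rule} selects
\[
\hat\jmath\in\operatorname*{argmin}_j\ \max_{k\ne j}\hat D_{jk}.
\]
If the output need not be a candidate, we take one more step. Let $\hat k$ maximize $\hat\theta_{\hat\jmath k}$ over $k\ne\hat\jmath$, and put
\[
\tilde{\bs x}:=\hat{\bs x}^{\hat\jmath}+\max(\hat\theta_{\hat\jmath\hat k},0)\,\bs u_{\hat\jmath\hat k}.
\]
The rule uses $\psi$, $K$ and $\Delta$. It does not use $b$, $\sigma$, the sparsity of $\bs x$, or any bound on the errors.

\section{Theoretical Results}
Lemma 1 controls the sampling error in \eqref{eq:pass} at all scales at once. Lemma 2 shows that impulse noise cannot hide the derivative of a Fourier transform at the origin. Lemma 3 combines them to bound the error of $\hat\theta$. Theorem 1 is the resulting guarantee for CV, and Theorem 2 is the matching lower bound. Theorem 3 treats rules based on a loss, and Corollary 1 treats the problem of \cite{DKPT}. All proofs are in Sec.~\ref{sec:proof}.

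\textbf{Lemma 1:} Let $(V_i,R_i)$, $i\le m$, be independent real pairs with $Ee^{|V_i|/K}\le2$, and let
\[
Z(\omega)=\frac1m\sum_{i=1}^m\big(V_ie^{\ii\omega R_i}-E[V_ie^{\ii\omega R_i}]\big).
\]
For $m^{-1/2}\le\Delta\le1$ we have $\Pr(\|Z\|_*>CK\Delta)\le e^{-3m\Delta^2}$. $\blacksquare$

Let $\mathcal B_T$ be the set of Fourier transforms of finite complex measures supported on $[-T,T]$.

\textbf{Lemma 2:} Let $\varphi$ be the characteristic function of a random variable $\zeta$ with $\Pr(\zeta=0)\ge\alpha>0$. For all $T>0$ and $F\in\mathcal B_T$,
\[
|F'(0)|\le(2/\alpha)^{C}\,T\,\|F\varphi\|_T .\quad\blacksquare
\]

This is the main technical result. For $\alpha>1/2$ we have $|\varphi|\ge2\alpha-1$, and one could simply divide by $\varphi$. For small $\alpha$, the function $\varphi$ can vanish on arbitrarily long intervals, and on these $F$ can be exponentially large. We show that long gaps can arise only at $O(\log(2/\alpha))$ scales, and that each such scale costs a constant factor.

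\textbf{Lemma 3:} Let $(U_i,W_i)$ be iid copies of a $\tau_0$-admissible pair with $Ee^{|U|/K}\le2$, where $K\ge1$. Let $R_i=W_i+n_i+\zeta_i$, where the noise is independent of these pairs, is as in \eqref{eq:model}--\eqref{eq:impulse}, and has $E\psi(|n|/\sigma)\le1$. For $m^{-1/2}\le\Delta<1$, with probability at least $1-2e^{-3m\Delta^2}$, every choice of the estimate \eqref{eq:theta} satisfies
\[
|\hat\theta-E[UW]|\le(2/\alpha)^CK\Delta\Lambda(\Delta)\,(\tau_0+\sigma).\quad\blacksquare
\]

\textbf{Theorem 1:} Let Assumption 1 hold, let $0<\delta\le1/2$ and $m>\log(M/\delta)$, and put
\[
\Delta=\sqrt{\frac{\log(M/\delta)}m},\qquad \gamma=\Big(\frac2{1-b}\Big)^{C}K^2\,\Delta\Lambda(\Delta).
\]
If $\gamma\le1/4$, the following hold together with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] For all $j,k$ with $|\eps_j-\eps_k|>2\gamma(\eps_j+\sigma)$, the statistic $\hat D_{jk}$ has the sign of $\eps_j-\eps_k$.
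\item[(b)] The selected candidate satisfies $\eps_{\hat\jmath}\le\eps_*+8\gamma(\eps_*+\sigma)$.
\item[(c)] The vector $\tilde{\bs x}$ satisfies $\|\tilde{\bs x}-\bs x\|_2^2\le\eps_*^2+300\,\gamma^2(\eps_*+\sigma)^2$. $\blacksquare$
\end{itemize}

Part (a) is the ordering property sought in \cite{GBR}, now for finite $m$, for general matrices and for all pairs at once. Part (b) says that a \textsc{Lasso} parameter tuned in this way is nearly the best one on the grid. If $\sigma=0$ and one candidate is exact, that candidate is selected. Part (c) has leading constant one. For bounded tails its remainder has the order $\log(M/\delta)/m$ that is familiar from aggregation under Gaussian noise \cite{Tsybakov}. This remains so when $99\%$ of the measurements carry arbitrary impulses.

\textbf{Theorem 2:} Let $0<b<1$, $0<\delta\le1/8$ and $m>\log(M/\delta)$, and let $\Delta$ be as in Theorem 1. Fix $\psi$ and any dense noise law with $\sigma\le1$. There is an iid symmetric impulse law satisfying \eqref{eq:impulse} with the following property. For every selection rule $\hat\jmath$, even a randomized one that knows the laws of the rows and of the noise, there are a signal and $M$ candidates that satisfy Assumption 1 with $K\le C$ and for which
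\begin{equation}
\Pr\Big(\eps_{\hat\jmath}\ge\eps_*+c\,b\,\Delta\Lambda(\Delta)(\eps_*+\sigma)\Big)>\delta . \label{eq:lower}
\end{equation}
This holds in each of two settings:
\begin{itemize}
\item[(a)] $\psi$ is arbitrary, and the rows are subsampled from any given orthogonal matrix of size $N\ge CM^2m^2/(b^2\delta)$.
\item[(b)] $\psi$ is the sub-Gaussian function, $N$ is large, and the rows follow a suitable law whose sub-Gaussian constant is at most $C$.
\end{itemize}
In setting (b), every estimator $\tilde{\bs x}$ with values in the span of the candidates also has an instance on which $\|\tilde{\bs x}-\bs x\|_2^2\ge\eps_*^2+c\,(b\Delta\Lambda(\Delta))^2(\eps_*+\sigma)^2$ with probability greater than $\delta$. $\blacksquare$

For fixed $b$ and $K$, Theorems 1 and 2 agree in their dependence on $m$, $M$, $\delta$ and $\psi$. In particular, the logarithm for sub-Gaussian matrices is necessary, and knowing the noise law does not improve the worst-case rate.

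Next, let $\rho:\mathbb R\to\mathbb R$ be a locally bounded loss, and consider the CV error $\sum_i\rho(y_i-\langle\bs a_i,\hat{\bs x}\rangle)$. For two candidates with $\eps_2>\eps_1$, we say that $\rho$ \emph{fails} if the CV error of the second is at most that of the first. Breaking ties at random would at most halve the probabilities below.

\textbf{Theorem 3:} Let $0<b\le1/2$, and let there be no dense noise.
\begin{itemize}
\item[(a)] Let the rows have iid $\pm1$ entries, with $N\ge2$. Fix $\rho$ and $1<A<\sqrt2$. For all large $m$ there is an instance with $\eps_2\ge A\eps_1$ and $\eps_2>0$ on which $\rho$ fails with probability at least $1/6$.
\item[(b)] There is $c_b>0$ with the following property. For $0<\gamma\le c_b$, there is a row law in $\mathbb R^3$ with independent entries bounded by $2$ such that, for every $m\le c_b\gamma^{-4}$ and every $\rho$, some instance with $\eps_1=\sqrt2$ and $\eps_2=(1+\gamma)\eps_1$ makes $\rho$ fail with probability at least $c_b$. $\blacksquare$
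\end{itemize}

In part (b) the loss may depend on $m$, $\gamma$, $b$ and the size of the errors. It therefore covers the Huber loss with any preset threshold. On the same instances, the cross-relation rule succeeds with order $\gamma^{-2}$ measurements.

\textbf{Corollary 1:} Let $\Pr(\zeta=0)\ge\alpha$, and let $z,z'$ be independent of $\zeta$, with mean zero, variance at most $\sigma^2$ and possibly different laws. Let $0<\eta,\delta\le1/4$. Given $(2/\alpha)^C\eta^{-4}\log(1/\delta)$ independent samples of each of $\zeta+z+t$ and $\zeta+z'$, one can estimate $t\in\mathbb R$ to within $\eta\sigma$ with probability $1-\delta$. For fixed $\alpha<1$ and small $\eta$, order $\eta^{-4}\log(1/\delta)$ samples are necessary. $\blacksquare$

The bound given for this problem in \cite[Lemma 3.1]{DKPT} is $(O(1)/\alpha)^{2/\eta}\,\eta^{-5}\log(1/(\eta\alpha\delta))$.

\section{Proofs}
\label{sec:proof}
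We prove the results in the order in which they were stated.

\textbf{Remark 1:} We use the following published facts.
\begin{itemize}
\item[(i)] If $G\in\mathcal B_T$, then $G$ is entire, $|G(z)|\le e^{T|\mathrm{Im}\,z|}\sup_{\mathbb R}|G|$, and $|G'(0)|\le T\sup_{\mathbb R}|G|$. The last bound is Bernstein's inequality \cite{Boas}.
\item[(ii)] A polynomial $S$ of degree two in independent random signs satisfies $ES^4\le81(ES^2)^2$. This is Bonami's lemma \cite{ODonnell}.
\item[(iii)] Let $S_0=0$, and suppose that $E(S_l-S_k)^4\le(v_{k+1}+\dots+v_l)^2$ for all $0\le k<l\le n$, where $v_k\ge0$. Then $E\max_kS_k^4\le C(v_1+\dots+v_n)^2$ \cite{Moricz}.
\end{itemize}
We write $\sinc u=(\sin u)/u$. Note that $\sinc(T\omega)\in\mathcal B_T$ and $\mathcal B_T\cdot\mathcal B_{T'}\subset\mathcal B_{T+T'}$. Also, $\|FH\|_*\le\|F\|_*\sup|H|$ and $\|1\|_*=1$.

\subsection{Proof of Lemma 1}
Let $s_i$ be independent random signs and let $Y(\omega)=\sum_is_iV_ie^{\ii\omega R_i}$. By symmetrization, $E\|Z\|_*\le(2/m)E\|Y\|_*$. Condition on all the pairs $(V_i,R_i)$. The Fourier transform of the Cauchy density gives
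\[
\|Y\|_t^2=\sum_iV_i^2+2\sum_{i<l}s_is_lV_iV_l\,e^{-|R_i-R_l|/t}.
\]
List the pairs $i<l$ in increasing order of $|R_i-R_l|$, and let $S_k$ be the sum of the first $k$ terms $s_is_lV_iV_l$. The function $e^{-|y|/t}$ is an average of indicators $1\{|y|\le r\}$. Hence
\[
\|Y\|_*^2\le\sum_iV_i^2+2\max_k|S_k|.
\]
By Remark 1(ii), the hypothesis of Remark 1(iii) holds with the weights $9V_i^2V_l^2$. So the conditional mean of $\max_k|S_k|$ is at most $C\sum_iV_i^2$. Since $EV_i^2\le CK^2$, we get $E\|Z\|_*\le CK/\sqrt m\le CK\Delta$.

For the deviation we use Yurinskii's martingale argument. Reveal the pairs one at a time, and let $\xi_i$ be the martingale differences of $\|Z\|_*$. Deleting the term $V_ie^{\ii\omega R_i}/m$ changes $\|Z\|_*$ by at most $|V_i|/m$. Thus $|\xi_i|\le(|V_i|+E|V_i|)/m$. For $0\le\lambda\le cm/K$, the conditional mean of $e^{\lambda\xi_i}$ is therefore at most $\exp(CK^2\lambda^2/m^2)$. Chernoff's bound with $\lambda=cm\Delta/K$ gives $\Pr(\sum_i\xi_i>C'K\Delta)\le e^{-3m\Delta^2}$ for a large enough absolute constant $C'$. $\blacksquare$

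\subsection{Proof of Lemma 2}
Call a probability measure $\nu$ \emph{$\ell$-spread} if $\nu(J)\le16(|J|/\ell)^{1/2}$ for every interval $J$.

\emph{Step 1: from local averages to a uniform bound.} Let $G\in\mathcal B_S$ and $\mathcal N>0$. Suppose that every interval $[x-5\ell,x+5\ell]$ carries an $\ell$-spread measure $\nu$ with $\int|G|^2d\nu\le\mathcal N^2$. We claim that
\begin{equation}
\sup_{\mathbb R}|G|\le\mathcal Ne^{C_1S\ell} \label{eq:LS}
\end{equation}
for an absolute constant $C_1$.

Let $A=\sup_{\mathbb R}|G|>0$, and take a real $x$ with $G(x)\ne0$. By Remark 1(i), the entire function $H(z)=G(x+10\ell z)/(Ae^{10S\ell})$ satisfies $|H|\le1$ on the unit disc. Transport $\nu$ to $[-1/2,1/2]$ by the same change of variable. The Poisson--Jensen formula gives
\[
-\log|H(y)|=u(y)+\sum_kg(y,z_k),\qquad g(y,z)=\log\Big|\frac{1-\bar zy}{y-z}\Big|,
\]
where $u\ge0$ is harmonic in the disc and the $z_k$ are the zeros of $H$ in the disc.

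For $|y|\le1/2$, Harnack's inequality gives $u(y)\le3u(0)$. If $|z|\ge3/4$, it also gives $g(y,z)\le5g(0,z)$. If $|z|<3/4$, then $g(0,z)\ge\log(4/3)$, while
\[
\int g(y,z)\,d\nu(y)\le\int\log\frac2{|y-z|}\,d\nu(y)=\int_0^2\nu\{y:|y-z|<r\}\,\frac{dr}r\le C,
\]
because $\nu\{y:|y-z|<r\}\le Cr^{1/2}$. Altogether, $-\int\log|H|\,d\nu\le-C\log|H(0)|$. By Jensen's inequality, the left side is at least $\log(A/\mathcal N)$. As $|G(x)|\to A$, the right side tends to $10CS\ell$. This proves \eqref{eq:LS}.

\emph{Step 2: where $|\varphi|^2$ has mass.} Let $\xi$ be the difference of two independent copies of $\zeta$, and let $w(\omega)=|\varphi(\omega)|^2=E\cos(\omega\xi)$. Define the non-increasing function
\[
\mu(r)=E\frac1{1+r^2\xi^2},\qquad \mu(\infty)=\Pr(\xi=0)\ge\alpha^2 .
\]
For all real $x$ and all $r>0$,
\begin{equation}
\frac1{2r}\int e^{-|\omega-x|/r}w(\omega)\,d\omega=E\frac{\cos(x\xi)}{1+r^2\xi^2}\le\mu(r). \label{eq:laplace}
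\end{equation}
Taking $x$ to be the centre of an interval $J$ and $r=|J|$, we obtain
\begin{equation}
\int_Jw\le4|J|\,\mu(|J|). \label{eq:upperw}
\end{equation}
Now put $\bar\mu(r)=\sup_{t\ge1}t^{-1/2}\mu(r/t)$. Then $\mu\le\bar\mu\le1$. The function $\bar\mu$ is non-increasing and $r^{1/2}\bar\mu(r)$ is non-decreasing, so $\bar\mu$ is continuous. Since $\bar\mu(r)\le\max\{\mu(r/t),t^{-1/2}\}$ for every $t\ge1$, its limit at infinity is $\bar\mu(\infty)=\mu(\infty)$.

Suppose that
\begin{equation}
0<4\ell\le r\le\infty,\qquad \bar\mu(\ell)\le\tfrac98\bar\mu(r),\qquad |x|\le r, \label{eq:cond}
\end{equation}
and let $I=[x-5\ell,x+5\ell]$. We claim that
\begin{equation}
\int_Iw\ge\tfrac14\,\ell\,\bar\mu(\ell). \label{eq:lowerw}
\end{equation}

Put $R=r/2$. We first show that $\mu(R)\ge\bar\mu(r)$. This is clear for $r=\infty$. For finite $r$ and $t\ge2$,
\[
t^{-1/2}\mu(r/t)\le2^{-1/2}\bar\mu(R)\le2^{-1/2}\cdot\tfrac98\,\bar\mu(r)\le0.8\,\bar\mu(r).
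\]
So the supremum defining $\bar\mu(r)$ may be restricted to $t\le2$, where every term is at most $\mu(R)$. It follows that
\begin{equation}
\mu(\ell)\ge\mu(R)\ge\tfrac89\bar\mu(\ell)\ge\tfrac89\mu(\ell). \label{eq:flat}
\end{equation}
For finite $R$, the bounds $|x|\le2R$ and $\ell\le R/2$ give
\[
1-\cos(x\xi)\le2\min(1,R^2\xi^2)\le\frac{16}3\cdot\frac{(R^2-\ell^2)\xi^2}{1+R^2\xi^2}.
\]
For $R=\infty$ we use $1-\cos(x\xi)\le2\cdot1\{\xi\ne0\}$ instead. In both cases,
\[
E\frac{1-\cos(x\xi)}{1+\ell^2\xi^2}\le\frac{16}3\big(\mu(\ell)-\mu(R)\big)\le\frac23\mu(\ell).
\]
Thus the average in \eqref{eq:laplace}, taken at scale $\ell$, is at least $\mu(\ell)/3$. Cut the complement of $I$ into intervals of length $\ell$. By \eqref{eq:upperw}, they contribute at most $4\mu(\ell)\sum_{k\ge5}e^{-k}\le\mu(\ell)/6$ to this average. Hence $\int_Iw\ge\ell\mu(\ell)/3$, and \eqref{eq:flat} gives \eqref{eq:lowerw}.

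For $|J|\le\ell$, \eqref{eq:upperw} and the definition of $\bar\mu$ give $\int_Jw\le4(|J|\ell)^{1/2}\bar\mu(\ell)$. Therefore, under \eqref{eq:cond}, the probability measure on $I$ with density proportional to $w$ is $\ell$-spread.

\emph{Step 3: descent through the scales.} Put $r_0=\infty$ and, as long as $r_k>0$,
\[
r_{k+1}=\inf\{r>0:\bar\mu(r)\le\tfrac98\bar\mu(r_k)\}.
\]
Then $r_1<\infty$, and $\bar\mu(r_{k+1})=\frac98\bar\mu(r_k)$ whenever $r_{k+1}>0$. Since $\alpha^2\le\bar\mu\le1$, we reach $r_n=0$ for some $n\le1+17\log(1/\alpha)$.

We may assume $F\not\equiv0$. Let $G_0(\omega)=F(\omega)\sinc(T\omega)$. Since $\sinc^2u\le2/(1+u^2)$,
\begin{equation}
0<\int|G_0|^2w\le\frac{2\pi}T\|F\varphi\|_T^2. \label{eq:G0}
\end{equation}
Set $C_2=1+e(C_1+1)$, $T_k=2TC_2^k$ and $\mathcal N^2=4T_n\alpha^{-2}\int|G_0|^2w$. We construct functions $G_k\in\mathcal B_{T_k}$ such that
\begin{equation}
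G_k'(0)=F'(0),\qquad |G_k|\le|G_0|\ \text{on }\mathbb R,\qquad |G_k(\omega)|\le\mathcal N\ \text{for }|\omega|\ge r_k. \label{eq:inv}
\end{equation}
These conditions hold for $k=0$, the last one vacuously.

Suppose that they hold for some $k<n$, and let $\ell=\max(r_{k+1},1/T_k)$. We verify the hypothesis of Step 1 on $I=[x-5\ell,x+5\ell]$. If $|x|>r_k$ or $r_k<4\ell$, then $I$ contains an interval of length $\ell$ on which $|\omega|\ge r_k$, and we take $\nu$ uniform on it. Otherwise \eqref{eq:cond} holds with $r=r_k$, and the measure from Step 2 satisfies
\[
\int|G_k|^2d\nu\le\frac4{\ell\alpha^2}\int|G_0|^2w\le\mathcal N^2 .
\]
So \eqref{eq:LS} gives $\sup_{\mathbb R}|G_k|\le\mathcal Ne^{C_1T_k\ell}$.

If $\ell>1/T_k$, then $\ell=r_{k+1}$. In this case put $j=\lceil C_1T_k\ell\rceil\le(C_1+1)T_k\ell$ and
\[
G_{k+1}(\omega)=G_k(\omega)\,\sinc^j(e\omega/\ell).
\]
The new factor is even, equals $1$ at the origin, is bounded by $1$, and is bounded by $e^{-j}$ for $|\omega|\ge\ell$. Also $T_k+ej/\ell\le T_{k+1}$. So $G_{k+1}\in\mathcal B_{T_{k+1}}$, and \eqref{eq:inv} holds for $k+1$.

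At $k=n-1$ at the latest, we have $\ell=1/T_k$. Bernstein's inequality and \eqref{eq:G0} then give
\[
|F'(0)|=|G_k'(0)|\le e^{C_1}T_n\mathcal N\le C\alpha^{-1}C_2^{3n/2}\,T\,\|F\varphi\|_T .
\]
The bound on $n$ finishes the proof. $\blacksquare$

\subsection{Proof of Lemma 3}
Apply Lemma 1 with $V_i=U_i$ and with $V_i=1$, using $2K$ in place of $K$. For a suitable $C_0\ge1$, with probability at least $1-2e^{-3m\Delta^2}$,
\begin{equation}
\|\hat f-E\hat f\|_*+\|\hat g-E\hat g\|_*\le C_0K\Delta. \label{eq:event}
\end{equation}
The rest of the argument is deterministic on this event.

Let $\varphi(\omega)=\frac1m\sum_iEe^{\ii\omega\zeta_i}$. By \eqref{eq:impulse}, this is the characteristic function of a law with mass at least $\alpha$ at zero. We have $E\hat f=E[e^{\ii\omega(W+n)}]\varphi$ and $E\hat g=E[Ue^{\ii\omega(W+n)}]\varphi$.

Take a $\tau'$-admissible pair $(U',W')$ with $\tau'>0$, independent of $(U,W,n)$, and put
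\[
V=U-U',\qquad S=W+W'+n,\qquad F(\omega)=E[Ve^{\ii\omega S}].
\]
Replacing $\hat f$ and $\hat g$ by their means turns the function in \eqref{eq:pass} into $F\varphi$. Since $E|U'|\le1$, \eqref{eq:event} shows that this changes the norm by at most $C_0K\Delta$. We draw two conclusions. First, if $(U',W')$ has the law of $(U,W)$, then $F=0$ by symmetry, so this pair passes and $\hat\tau\le\tau_0$. Second, every admissible pair that passes satisfies
\begin{equation}
\|F\varphi\|_*\le2C_0K\Delta. \label{eq:small}
\end{equation}

Fix such a pair. Independence and $EU=EU'=0$ give
\[
E[VS]=E[UW]-E[U'W'].
\]
Let $\tau=\tau_0+\tau'+\sigma$. By convexity, $\psi(|S|/\tau)$ is at most a convex combination of $\psi(|W|/\tau_0)$, $\psi(|W'|/\tau')$ and $\psi(|n|/\sigma)$. Each of these, multiplied by $|U|+|U'|$, has mean at most $2$. So $E[|V|\psi(|S|/\tau)]\le2$.

Let $T=\tau\Lambda(\Delta)$. When $|S|>T$, convexity gives $\psi(|S|/\tau)\ge|S|/(T\Delta)$. Hence
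\[
E\big[|V||S|\,1\{|S|>T\}\big]\le2T\Delta,\qquad E\big[|V|\,1\{|S|>T\}\big]\le2\Delta .
\]
The function $F_0(\omega)=E[Ve^{\ii\omega S}1\{|S|\le T\}]$ lies in $\mathcal B_T$ and is within $2\Delta$ of $F$ everywhere on $\mathbb R$. By \eqref{eq:small}, $\|F_0\varphi\|_T\le4C_0K\Delta$. Lemma 2 now yields
\begin{equation}
|E[UW]-E[U'W']|\le|F_0'(0)|+2T\Delta\le(2/\alpha)^CK\Delta\Lambda(\Delta)(\tau_0+\tau'+\sigma). \label{eq:final}
\end{equation}
If $\hat\tau>0$, we use this with $\tau'=2\hat\tau\le2\tau_0$. If $\hat\tau=0$, there are passing pairs with $\tau'$ arbitrarily small. Since $t\le1+\psi(t)$, they have $|E[U'W']|\le3\tau'$. Letting $\tau'\to0$ in \eqref{eq:final} gives the bound for $\hat\theta=0$. $\blacksquare$

\subsection{Proof of Theorem 1}
Apply Lemma 3 to every ordered pair $j\ne k$, with $\tau_0=K\eps_j$. The total failure probability is at most $2M^2(\delta/M)^3\le\delta$. Outside this event,
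\begin{equation}
|\hat D_{jk}-D_{jk}|=|\hat\theta_{jk}-\theta_{jk}|\le\gamma(\eps_j+\sigma)\qquad\text{for all }j\ne k. \label{eq:all}
\end{equation}
Since $d_{jk}\le\eps_j+\eps_k$, equation \eqref{eq:D} gives $|D_{jk}|\ge|\eps_j-\eps_k|/2$. This proves (a).

Let $j_*$ be the index of a best candidate. Then $D_{j_*k}\le0$ for all $k$. By \eqref{eq:all} and the choice of $\hat\jmath$,
\[
\max_k\hat D_{\hat\jmath k}\le\max_k\hat D_{j_*k}\le\gamma(\eps_*+\sigma).
\]
If $\hat\jmath\ne j_*$, it follows that
\begin{equation}
0\le\frac{\eps_{\hat\jmath}-\eps_*}2\le D_{\hat\jmath j_*}\le\gamma(\eps_*+\sigma)+\gamma(\eps_{\hat\jmath}+\sigma). \label{eq:sel}
\end{equation}
Rearranging gives $(1-2\gamma)(\eps_{\hat\jmath}-\eps_*)\le4\gamma(\eps_*+\sigma)$, which proves (b).

For (c), let $t=\max(\hat\theta_{\hat\jmath\hat k},0)$ and $\beta=\gamma(\eps_{\hat\jmath}+\sigma)$. By (b), $\beta\le3\gamma(\eps_*+\sigma)$. By \eqref{eq:all},
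\[
\|\tilde{\bs x}-\bs x\|_2^2=\eps_{\hat\jmath}^2-2t\theta_{\hat\jmath\hat k}+t^2\le\eps_{\hat\jmath}^2-t^2+2t\beta .
\]
If $\hat\jmath\ne j_*$, then \eqref{eq:sel} gives $0\le D_{\hat\jmath j_*}\le2\beta$. In particular $d_{\hat\jmath j_*}\le2\theta_{\hat\jmath j_*}\le2(t+\beta)$. Therefore
\[
\eps_{\hat\jmath}^2-\eps_*^2=2d_{\hat\jmath j_*}D_{\hat\jmath j_*}\le8\beta(t+\beta).
\]
The same upper bound is trivial if $\hat\jmath=j_*$. Adding the two estimates,
\[
\|\tilde{\bs x}-\bs x\|_2^2-\eps_*^2\le-t^2+10t\beta+8\beta^2\le33\beta^2\le300\gamma^2(\eps_*+\sigma)^2.\quad\blacksquare
\]

\subsection{Proof of Theorem 2}
We first build a testing problem in which rare large values are hidden among the impulses. We then embed it in each of the two settings.

\emph{The testing problem.} Put $p=b\Delta/32$, $h=\Lambda(\Delta)/2$ and $\kappa=ph$. Then
\[
h\ge\tfrac12,\qquad p\,\psi(h)\le\tfrac1{32},\qquad ph^2\le\tfrac1{128},\qquad \kappa\le\tfrac1{64}.
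\]
Let $J$ be an integer-valued variable with $\Pr(J=k)$ proportional to $(b/2)^{|k|}$. Then $\Pr(J\ne0)\le b$. The impulses will be iid copies of $\zeta=hJ$.

Let $S=(S_1,\dots,S_M)$ and $Z$ consist of independent random signs. Under hypothesis $H_j$, and given $(S,Z)$, let $B$ be Bernoulli with mean $p(1+S_j)$. Put $X=Z+hB$ and $Y=X+\zeta$, with $\zeta$ independent of the rest. Then $E[XS_k]=\kappa\,1\{k=j\}$ and $EX^2\le2$. A test sees $m$ independent copies of $(S,Y)$ and must find $j$.

Given $S$, the mean of $B$ is $0$ or $2p$. Since $\Pr(J=k-1)\le(2/b)\Pr(J=k)$, the ratio of the two resulting mass functions of $B+J$ lies in $[1-4p/b,1+4p/b]$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives, in either direction,
\begin{equation}
\mathrm{KL}\le32p^2/b^2\qquad\text{whenever }p\le b/8. \label{eq:KL}
\end{equation}
By data processing, the laws $P_j$ of the sample satisfy $\mathrm{KL}(P_j\|P_1)\le32mp^2/b^2=\frac1{32}\log(M/\delta)$.

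Suppose that a test errs with probability at most $2\delta$ under every hypothesis. Then some $j\ne1$ is output with probability at most $2\delta/(M-1)$ under $H_1$, and with probability at least $3/4$ under $H_j$. Data processing gives
\[
\mathrm{KL}(P_j\|P_1)\ge\frac34\log\frac{M-1}{2\delta}-\log2\ge\frac14\log\frac{M-1}{2\delta}\ge\frac18\log\frac M\delta .
\]
This is a contradiction, so no such test exists.

In both embeddings, the instances built from $H_j$ will satisfy
\begin{equation}
1\le\eps_k\le2\ \text{ for all }k,\qquad \eps_k^2-\eps_j^2\ge\kappa\ \text{ for }k\ne j. \label{eq:gap}
\end{equation}
Any choice other than $j$ then has an excess error of at least $\kappa/4\ge\kappa(\eps_*+\sigma)/12$. So, for a small enough $c$, a rule that violates \eqref{eq:lower} on every instance finds $j$ with probability at least $1-\delta$. It remains to turn such a rule into a test, at the cost of a further $\delta$. The test can generate the dense noise itself.

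\emph{Setting (a).} Let $\bs o_1,\dots,\bs o_N$ be the rows of the orthogonal matrix. Identify a vector $\bs v$ with the function $v(t)=\sqrt N\langle\bs o_t,\bs v\rangle$. Inner products then become averages over $t$. Draw $(S(t),Z(t),B(t))$, $t\le N$, independently under $H_j$. Let the $k$-th candidate be $S_k(\cdot)$ and let the signal be $X(\cdot)$.

Since $p^{-2}\le Cm/b^2$, Chebyshev's inequality shows that the following hold except with probability $CM^2m/(b^2N)$:
\begin{itemize}
\item the average of $B$ is at most $2p$;
\item the average of $S_kS_l$ is at most $1/2$ for all $k\ne l$;
\item the average of $XS_k$ is within $\kappa/4$ of $\kappa\,1\{k=j\}$ for all $k$.
\end{itemize}
The first property gives $7/8\le\|\bs x\|_2\le9/8$, and the third then gives \eqref{eq:gap}. The second gives $d_{kl}\ge1$. So the pairs in Assumption 1 have $|U|\le2$ and $|W|\le2+hB$. By convexity,
\[
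E\psi(|W|/3)\le\tfrac23\psi(1)+\tfrac13\cdot2p\,\psi(h)\le1 .
\]
Thus Assumption 1 holds with $K=6$.

The rule sees the candidates, the rows $s_i\sqrt N\bs o_{t_i}$ with random signs $s_i$, and $y_i=s_iX(t_i)+n_i+\zeta_i$. The indices $t_i$ are distinct except with probability $m^2/N$. When they are distinct, the test can simulate these data without knowing $j$. It places its $m$ sign vectors at the positions $t_i$, draws fresh signs elsewhere, and sets $y_i=s_iY_i+n_i$. This has the correct law because $\zeta$ is symmetric. For the stated $N$, the two exceptional probabilities add up to at most $\delta$.

\emph{Setting (b).} Under $H_k$, the variable $X-\kappa-\kappa S_k$ has conditional mean zero given $S$. Its variance $v^2$ lies in $[1,1+ph^2]$ and does not depend on $k$. For a large integer $L$, let
\[
\bs a=\big(S_1,\dots,S_M,\,(A_{kl})_{k\le M,\,l\le L}\big).
\]
Given $S$, the $A_{kl}$ are independent, and $vA_{kl}$ has the conditional law of $X-\kappa-\kappa S_k$ under $H_k$. Then $E\bs a=0$ and $E\bs a\bs a^T=\bs I$. The bound on $p\psi(h)$ gives $2pe^{h^2}\le1$. So, given $S$, the $A_{kl}$ are centred and sub-Gaussian with an absolute constant. Integrating first over them and then over $S$ gives $Ee^{\langle\bs a,\bs u\rangle}\le e^{C\|\bs u\|_2^2}$ for all $\bs u$. Hence the row is sub-Gaussian, and Assumption 1 holds with $K\le C$.

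Take the candidates $\bs e_1,\dots,\bs e_M$ and the signal $\kappa\bs e_j+v\bs e_{jl}$, with $l$ uniform on $\{1,\dots,L\}$. Then $\eps_k^2=\kappa^2+v^2+1-2\kappa\,1\{k=j\}$, so \eqref{eq:gap} holds. Each pair $(S,y+\kappa)$, before dense noise is added, has the law of $(S,Y)$ under $H_j$.

Given all the rows, the vector of these measurements has a mass function on a fixed countable set. This function is an average of $L$ mass functions, one for each $l$, which are iid given the signs. By the law of large numbers and Scheff\'e's lemma, it converges in total variation, as $L\to\infty$, to the conditional law given the signs alone. So for large $L$, the data are within $\delta$ in total variation of data in which the $A_{kl}$ are independent of the measurements given the signs. The test can simulate such data without knowing $j$.

For the last assertion, use the candidates $\kappa\bs e_1,\dots,\kappa\bs e_M$ instead. Then $\eps_*=v$, and every $\tilde{\bs x}$ in their span satisfies $\|\tilde{\bs x}-\bs x\|_2^2-\eps_*^2=\|\tilde{\bs x}-\kappa\bs e_j\|_2^2$. If this is less than $\kappa^2/2$, the candidate nearest to $\tilde{\bs x}$ reveals $j$. The same contradiction follows. $\blacksquare$

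\subsection{Proof of Theorem 3}
Let $D$ be the loss of the second candidate minus the loss of the first, on one measurement. The loss fails when the sum of $m$ independent copies of $D$ is at most zero.

\emph{Part (a).} Suppose first that $|\rho(g+1)-\rho(g)|$ is unbounded in $g$. Given $m\ge1/b$, choose $g$ and a sign $s$ with
\[
\rho(g+s)-\rho(g)<-m\max_\pm|\rho(\pm1)-\rho(0)|.
\]
Use the error vectors $\bs 0$ and $\bs e_1$. Let each $\zeta_i$ equal $g$ with probability $1/m$, and zero otherwise. With probability at least $1/(2e)>1/6$, there is exactly one impulse and the first entry of its row is $s$. On this event $\rho$ fails.

Otherwise $|\rho(t)|=O(1+|t|)$, and we use no noise at all. Let $\bar\rho(t)=\frac12(\rho(t)+\rho(-t))-\rho(0)$. If $\bar\rho(1)\le0$, the error vectors $\bs0$ and $\bs e_1$ give $ED\le0$. If $\bar\rho(1)>0$, put $\lambda=\sqrt2A<2$. Linear growth prevents $\bar\rho(\lambda^k)\ge2^k\bar\rho(1)$ from holding for all $k$. So $\bar\rho(\lambda t)\le2\bar\rho(t)$ for some $t>0$. The error vectors $t\bs e_1$ and $\frac{\lambda t}2(\bs e_1+\bs e_2)$ have norms $t$ and $At$, and they give $ED=\frac12\bar\rho(\lambda t)-\bar\rho(t)\le0$.

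In both cases $D$ is bounded and $ED\le0$. By the central limit theorem, the lower limit of the failure probability is at least $1/2$.

\emph{Part (b).} Let $X_{s,t}$ take the values $-2,-1,0,1,2$ with probabilities
\[
\tfrac15(1,1,1,1,1)+\tfrac s{60}(0,-1,3,-3,1)+t\,(0,1,-2,1,0).
\]
For $|s|\le1$ and $0\le t\le1/40$, each probability is at least $1/10$, the mean is zero, and the variance is $2+2t$. Fix $t=(1+\gamma)^2-1\le3\gamma$. Let the entries of the row be independent copies of $X_{0,0}$, $X_{1,t}$ and $X_{-1,t}$, normalized to unit variance. Choose error vectors along the axes so that the two residuals are $X_{0,0}+\zeta$ and $X_{s,t}+\zeta$, where $s=\pm1$ is ours to choose. Then $\eps_1=\sqrt2$ and $\eps_2=(1+\gamma)\eps_1$.

On the integers, define the differences
\[
\rho_1(g)=\rho(g+1)-\rho(g),\quad \rho_2(g)=\rho_1(g)-\rho_1(g-1),\quad \rho_3(g)=\rho_2(g+1)-\rho_2(g).
\]
Let $L_1=\sup|\rho_1|$ and $L_2=\sup|\rho_2|$. If $L_1=\infty$, we argue as in part (a), with impulse probability $\min(b,1/m)$. With probability at least $b/(100e)$, there is exactly one impulse and the two relevant entries of its row take prescribed values. For a suitable impulse value, that measurement outweighs all the others.

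So let $L_1<\infty$. Let $\zeta$ equal an integer $g$ with probability $b$, and zero otherwise. Then
\begin{equation}
ED=\frac s{60}E\rho_3(\zeta)+t\,E\rho_2(\zeta). \label{eq:ED}
\end{equation}
We claim that some choice of $(g,s)$ gives
\begin{equation}
ED\le Cb^{-3/2}\gamma^2\sqrt{\operatorname{Var}D}. \label{eq:snr}
\end{equation}

This is clear if $ED\le0$ for some choice. Otherwise \eqref{eq:ED} gives $|(1-b)\rho_3(0)+b\rho_3(g)|\le60tL_2$ for every $g$. Using this also for $g=0$, we get $|\rho_3|\le120tL_2/b$ everywhere. Start from a point where $|\rho_2|\ge L_2/2$. Then $\rho_2$ keeps its sign, and has modulus at least $L_2/4$, on at least $b/(480t)$ consecutive integers. Its sum over these integers telescopes and has modulus at most $2L_1$. Hence $L_2\le CtL_1/b$.

Now take $g$ with $|\rho_1(g)|\ge L_1/2$, and take $s$ so that the first term of \eqref{eq:ED} is not positive. Then $ED\le tL_2\le C\gamma^2L_1/b$. Two values of $D$ differ by $|\rho_1(g)|$, and every value has probability at least $b/100$. So $\operatorname{Var}D\ge cbL_1^2$. This proves \eqref{eq:snr}.

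If $\operatorname{Var}D=0$, failure is certain by \eqref{eq:snr}. Otherwise, let $\Sigma$ be the standardized sum of the $m$ copies of $D$. Since every value of $D$ has probability at least $b/100$, we have $E\Sigma^4\le100/b$. H\"older's inequality gives $E|\Sigma|\ge\sqrt b/10$, so the negative part of $\Sigma$ has mean at least $\sqrt b/20$. By the Paley--Zygmund inequality,
\[
\Pr\big(\Sigma\le-\sqrt b/40\big)\ge b/1600 .
\]
If $m\le cb^4\gamma^{-4}$, then by \eqref{eq:snr} the loss fails on this event. $\blacksquare$

\subsection{Proof of Corollary 1}
As in \cite{DKPT}, we start from the median $t_0$ of paired differences of the two samples, using half of the data. The difference of two copies of $\zeta$ is symmetric and vanishes with probability at least $\alpha^2$. By Chebyshev's inequality, a paired difference is at most $t+4\sigma/\alpha$ with probability at least
\[
\frac{1+\alpha^2}2\Big(1-\frac{\alpha^2}8\Big)\ge\frac12+\frac{3\alpha^2}8 .
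\]
The same holds on the other side. By Hoeffding's inequality, $C\alpha^{-4}\log(1/\delta)$ pairs give $|t-t_0|\le4\sigma/\alpha$ with probability at least $1-\delta/2$.

For each of the $m$ remaining pairs, draw a random sign $U$. If $U=1$, let $R$ be the first sample minus $t_0$. If $U=-1$, let $R$ be the second sample. Then $R=W+\zeta$, where $\zeta$ is independent of $(U,W)$ and $E[UW]=(t-t_0)/2$. The pair $(U,W)$ is $(3\sigma/\alpha)$-admissible for the quadratic $\psi$. Apply Lemma 3 with $K=2$, no dense noise and $\Delta^2=\log(4/\delta)/m$. With probability at least $1-\delta/2$, it gives $|t_0+2\hat\theta-t|\le(2/\alpha)^C\sigma\Delta^{1/2}$. This proves the upper bound.

For the lower bound, let $\sigma=1$, $b=1-\alpha$, $p=8\eta^2\le b/8$ and $h=(2p)^{-1/2}$. Take $\zeta=hJ$ as in the proof of Theorem 2, and $z'=0$. Let $z+t$ be either $0$ or $hB$, where $B$ is Bernoulli with mean $2p$. The variances are at most $1$, and the two values of $t$ differ by $4\eta$. A test between the two cases with error probability at most $\delta$ needs a divergence of at least $\frac14\log(1/\delta)$. By \eqref{eq:KL}, this requires at least $cb^2\eta^{-4}\log(1/\delta)$ samples. $\blacksquare$

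\section{Conclusion}
Outside the Gaussian ensemble, a robust loss of the validation residuals need not reflect the recovery error. The ordering of the recovery errors can still be found by cancelling the noise in a cross relation. For every impulse rate below one, this attains the minimax accuracy $\Delta\Lambda(\Delta)$ without knowledge of the noise. Three questions remain. Our upper bound is polynomial in $1/(1-b)$, but we have not found the optimal dependence on $b$. The sub-Gaussian lower bound concerns the worst such ensemble, and we do not know whether Bernoulli matrices need the logarithmic factor. Finally, the rule is a search over convex feasibility problems on measures, and we have not analysed its running time.

\end{document}
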